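# Black-box Iterative Machine Teaching from a Fixed Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a gradient learner can be taught exponentially fast even when it is a black box. The learner runs constant-step SGD on a model that is linear in its parameters. The teacher does not know its feature map, which may be any nonlinear function, nor its smooth convex loss, its learning rate or its state. The teacher can only present unmodified examples from a fixed pool with labels $\pm1$, and ask for predicted labels on the same pool. Under curvature, step-size and non-degeneracy conditions, $O(\log^4\frac1\epsilon)$ interactions bring the learner within $\epsilon$ of any target it can represent, up to a positive scale factor that no such teacher can control. If the loss is known, the scale can be taught too, with $O(\log^2\frac1\epsilon)$ teaching examples and $O(\log\frac1\epsilon)$ queries. We prove that these last two rates are optimal.

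## 1 Introduction

In machine teaching, a teacher who knows a target model chooses the data from which a learner is trained (Zhu, 2015). Liu et al. (2017) studied learners that take one gradient step per example. They showed that an omniscient teacher can reach accuracy $\epsilon$ in $O(\log\frac1\epsilon)$ steps.

Liu et al. (2018) identified the teaching of a black-box learner as the final goal of this program, and took a first step towards it. Their teacher examines the learner, reconstructs its state, and then acts as an omniscient teacher would. The guarantees require a known loss, a linear map between the two feature spaces, and examples that can be synthesized or rescaled. With one-bit answers, the teacher must also synthesize its queries and be told the norm of the learner's model. They left open both pool-based teaching with one-bit feedback and the relaxation of the conditions on the feature map.

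There are two obstacles to removing these assumptions. First, the signs of finitely many predictions locate the learner only within a cone, so no exam can reconstruct its state. Second, a fixed pool offers no small steps with which to correct a small error.

This paper removes the assumptions together. Its main observation is that **two correlated examples inside an unknown learner can simulate a least-squares learner**. The update of this virtual learner depends only on the angle between two feature vectors, and the unknown loss cancels out. The teacher calibrates the virtual learner from one-bit answers and uses it as a ruler. With this ruler it measures the learner's Gram matrix and sets all of its scores. We obtain three results.

- A learner with unknown features, loss, learning rate and state can be taught, up to scale, with $O(\log^4\frac1\epsilon)$ samples (Theorem 1). A teacher who knows only the target *labels* can teach any concept of margin $\gamma$ with $O(\log^4\frac1\gamma)$ samples (Corollary 1).
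- With a known loss, the target parameter itself can be taught, and its norm never has to be observed (Theorem 2).
- With a known loss, the worst-case teaching complexity is $\Theta(\log^2\frac1\epsilon)$. One-bit feedback costs exactly one logarithmic factor (Theorem 3).

## 2 Related Work

Iterative teaching has been extended to optimal control (Lessard et al., 2019), classrooms (Yeo et al., 2019), label synthesis (Liu et al., 2021) and nonparametric learners (Zhang et al., 2023). The exponential rates in this literature rely on real-valued freedom in the input or the label. Dasgupta et al. (2019) teach a black-box learner that fits all the examples given so far, and approximate its smallest teaching set. An SGD learner has no such consistency property. The distinction between teaching a parameter and teaching it up to scale appears in Liu and Zhu (2016).

Several of our tools have precedents. We steer by the cyclic projections of Kaczmarz (1937). Constant-step SGD is an iterated function system (see Camuto et al., 2021), and our label sequences are nonlinear versions of the expansions of Rényi (1957). Beta-encoders use the redundancy of these expansions to tolerate imperfect comparisons (Daubechies et al., 2006). Daubechies and Yılmaz (2006) and Ward (2008) recover an unknown base from the bit stream. This is the closest antecedent of Lemma 3, which treats a nonlinear recursion by a monotonicity argument. Our lower bound uses a classical type of estimate for power series with bounded coefficients (cf. Borwein et al., 1999).

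## 3 Black-box Iterative Machine Teaching

**Representation.** The pool is $x_1,\dots,x_n$. The learner sees $x_i$ as a nonzero vector $\phi_i=\mathcal G(x_i)$ in a Hilbert space, where the map $\mathcal G$ is arbitrary. We normalize $\max_i\|\phi_i\|=1$. All parameters are taken in the span of the $\phi_i$, since the orthogonal component neither changes nor affects the pool. The *score* of example $i$ is $z_i=\langle w,\phi_i\rangle$.

**Learner.** The loss is $\psi(y\langle w,\phi\rangle)$, with $\psi$ convex and differentiable and $\psi'(0)<0$. Put $g=-\psi'$, and absorb a constant into the learning rate $\eta$ so that $g(0)=1$.

**Interaction.** In a *lesson* $(i,y)$, with $y\in\{-1,+1\}$, the learner updates
$$w\leftarrow w+\eta\,y\,g(yz_i)\,\phi_i .\tag{1}$$
In an *exam* on $i$, it reports $\operatorname{sign}(z_i)$, with $\operatorname{sign}(0)=+1$, and does not update. Every lesson and every exam counts as one sample, including repetitions.

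**Teacher.** The teacher knows the target scores $z_i^*=\langle w^*,\phi_i\rangle$. It does not know $w^*$, $\mathcal G$, $\eta$ or the initial state $w^0$. It does not know $\psi$ unless we say so. As in Liu et al. (2018), it may use either label in a lesson. Their linear setting is the case $z_i^*=\langle v^*,x_i\rangle$ with $v^*=\mathcal G^\top w^*$.

**Assumption 1.** The function $g$ is $L$-Lipschitz and $\eta L\le\frac14$. For some $\mu>0$, we have $g(a)-g(b)\ge\mu(b-a)$ whenever $-1/L\le a\le b\le1/L$.

This covers the logistic, square and squared hinge losses. For the usual logistic loss it allows any step size up to $1$.

Write $K_{ij}=\eta\langle\phi_i,\phi_j\rangle$ and $k_i=K_{ii}$. Let $C_{ij}=K_{ij}/\sqrt{k_ik_j}$ be the cosine between two features. Our bounds involve positive numbers $\rho,\sigma,D$ with
$$\rho\le\tfrac{\mu}{4}\min_ik_i,\qquad \sigma\le\min\{1,\lambda^+_{\min}(C)\},\qquad D\ge\max\{1,\|w^0\|/\eta\},$$
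where $\lambda^+_{\min}$ is the smallest nonzero eigenvalue. Throughout, $\epsilon\le\frac12$.

## 4 The Black-box Teaching Algorithm

### 4.1 General Algorithm

A lesson on example $i$ moves $w$ along $\phi_i$ and maps its score $z$ to
$$f_y(z)=z+k_i\,g_y(z),\qquad g_y(z):=y\,g(yz).$$
A *word* is a label sequence $u=y_1\cdots y_m$, and $f_u=f_{y_m}\circ\cdots\circ f_{y_1}$.

To *home* example $i$, the teacher examines it and teaches the opposite label, repeating until the answer changes. This leaves $|z_i|\le k_i$. To *play* $u$ on $i$, it homes $i$ and then teaches the labels of $u$ in order. We call $u$ a **$(t,\delta)$-word** for $i$ if
$$|f_u(z)-t|\le\delta k_i\quad\text{for all }|z|\le k_i .$$
Playing such a word approximately projects $w$ onto the hyperplane $\{z_i=t\}$, whatever the current state. Once the teacher has a word for every target score, it plays these words cyclically and the learner converges. The task is therefore to find the words.

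A word for $t$ can be found by a binary search, provided the teacher can compare $z_i$ with $t$. Exams supply this comparison only for $t=0$.

### 4.2 Learner with a Known Loss

If $g$ is known, the only unknown in $f_y$ is $k_i$. In the variable $\xi=z/k_i$, a lesson reads $\xi\leftarrow\xi+g_y(k_i\xi)$. As long as $\xi\ge0$, the right side decreases with $k_i$ *for both labels*.

Given a guess $h$, the teacher designs a word whose trajectory would stay nonnegative and end at zero if $k_i=h$. The final sign then tells it whether the guess was too high. Bisection finds $k_i$, and the required words are computed offline.

### 4.3 Learner with an Unknown Loss

Take two examples $i,j$ and put $\beta=C_{ij}^2$. A *round with input $x$* sets $z_i$ to $x$ and then sets $z_j$ to $0$. Suppose that it starts from $(z_i,z_j)=(T,0)$. The first projection makes $z_j=K_{ij}(x-T)/k_i$, so the second leaves
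$$(z_i,z_j)=\big(\beta T+(1-\beta)x,\ 0\big).\tag{2}$$
The loss does not appear in (2). Two rounds with inputs $yk_i$ and $T$ therefore perform
$$T\leftarrow(1-\kappa)T+\kappa\,yk_i,\qquad\kappa=\beta(1-\beta)\le\tfrac14.\tag{3}$$
Thus $T/k_i$ is the score of a *virtual learner* with the square loss and learning rate $\kappa$. It satisfies Assumption 1, so the method of Section 4.2 applies to it.

**Algorithm 1 (the black-box teacher).**

0. Find a word for the score $0$ on every example.
1. For each $i$, find a partner $j$ whose feature is neither nearly orthogonal nor nearly parallel to $\phi_i$.
2. Calibrate the virtual learner (3). This gives a word for the score $ak_i$, for any chosen $|a|\le\frac12$.
3. Use these words to measure the ratios $k_i/k_j$ and the cosines $C_{ij}$.
4. Construct words for a common multiple of the target scores, and play them cyclically.

## 5 Theoretical Results

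Following Liu et al. (2018), a learner is *exponentially teachable* (ET) if accuracy $\epsilon$ can be reached with $\mathrm{poly}(\log\frac1\epsilon)$ samples. Table 1 compares the known ET guarantees with ours. Proofs are in Appendix A.

| | Examples | Feedback | $\mathcal G$ | Loss |
|---|---|---|---|---|
| Liu et al. (2018) | rescalable pool | real-valued | linear | known |
| Liu et al. (2018) | synthesized or combined | sign and norm | linear | known |
| Theorem 2 | fixed pool | sign | arbitrary | known |
| Theorem 1 (up to scale) | fixed pool | sign | arbitrary | unknown |

*Table 1. Settings in which exponential teachability is proved.*

### 5.1 Teaching with an Unknown Loss

**Assumption 2.** We have $n\ge2$, and for some $\chi>0$ the graph that joins $i$ and $j$ when $\chi\le C_{ij}^2\le1-\chi$ is connected.

The teacher does not know this graph. The assumption holds, for instance, for any pool of at least two distinct points under a Gaussian kernel.

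**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and scale the target so that $|z_i^*|\le1$. There is a deterministic teacher that is given only the target scores and $\rho,\sigma,\chi,D,\epsilon$, uses*
$$\mathrm{poly}\big(n,\rho^{-1},\sigma^{-1},\chi^{-1},D\big)\cdot\log^4\tfrac1\epsilon$$
*samples, and ends with*
$$\|w/\lambda-w^*\|\le\epsilon,\qquad\lambda=\tfrac14\min_ik_i.$$
*It also determines every inner product $\langle\phi_i,\phi_j\rangle$ to within $\epsilon$.*

The factor $\lambda$ changes no predicted label. Since the teacher recovers the learner's geometry, it does not even need target scores.

**Corollary 1.** *Suppose instead that the teacher is given labels $y_i^*$ and a number $\gamma\in(0,\frac12]$ such that some unit vector $v$ has $y_i^*\langle v,\phi_i\rangle\ge\gamma$ for all $i$. Then it can make the learner classify the whole pool correctly with $\mathrm{poly}(n,\rho^{-1},\sigma^{-1},\chi^{-1},D)\log^4\frac1\gamma$ samples.*

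For comparison, the classical guarantee for training a perceptron on its mistakes is $1/\gamma^2$ updates (Novikoff, 1962). The numerical bounds given to the teacher can also be dropped.

**Corollary 2.** *There is a single teacher that knows only the target scores and works in phases, with the following property. For every learner satisfying Assumptions 1 and 2, phase $m$ ends within $O(m^c)$ samples, and $\|w/\lambda-w^*\|\le2^{-m}$ at its end for all large $m$. The exponent $c$ is absolute.*

### 5.2 Teaching with a Known Loss

**Theorem 2.** *Suppose that Assumption 1 holds and that $|z_i^*|\le Bk_i\,g(|z_i^*|)$ for all $i$, where $B\ge1$. There is a deterministic teacher that is given $\psi$, the target scores and $\rho,\sigma,D,B,\epsilon$, and ends with $\|w-w^*\|\le\eta\epsilon$. It uses $O(\log^2\frac1\epsilon)$ lessons and $O(\log\frac1\epsilon)$ exams, with constants polynomial in $n,\rho^{-1},\sigma^{-1},D,B$.*

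Assumption 2 is not needed here. For the logistic loss, every target has a finite $B$. For the square loss, this holds when the target scores lie in $(-1,1)$.

A teacher with a rescalable pool may decline to rescale. Theorem 2 therefore answers both open problems mentioned in Section 1 for these losses. It also shows that the norm of the learner need not be supplied: exams are scale invariant, but the response to lessons is not.

### 5.3 Lower Bounds

**Theorem 3.** *Consider square-loss learners with $n$ orthogonal features, $w^0=0$, unknown $k_i\in[\frac18,\frac14]$, and target scores $\frac12$. Suppose that a possibly randomized teacher uses at most $N_L$ lessons and $N_E$ exams, and reaches $\max_i|z_i-\frac12|\le\epsilon$ with probability at least $\frac12$ on each such learner. Then, for $\epsilon$ below an absolute constant,*
$$N_L=\Omega\big(n\log^2\tfrac1\epsilon\big),\qquad N_E=\Omega\big(n\log\tfrac1\epsilon\big).$$

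Each bound holds however large the other budget is. Thus both rates of Theorem 2 are optimal in $\epsilon$, and lessons and exams cannot be traded for each other.

With real-valued feedback, one lesson reveals $k_i$, and $O(n\log\frac1\epsilon)$ lessons suffice by Lemma 4. With one-bit feedback, an exam reveals a late digit of $k_i$ only when the score is extremely close to zero. Each return to such a position takes $\Omega(\log\frac1\epsilon)$ lessons.

Neither the scale factor nor Assumption 2 can be removed from Theorem 1.

**Proposition 1.** *Suppose that the loss is unknown.*

*(a) For each learner and each $a>0$, there is a learner with the same $\rho,\sigma,\chi,D$ that always gives the same answers and whose parameter is always $a$ times as large.*

*(b) There are a target and three learners with two orthogonal features, all satisfying Assumption 1, such that for small $\epsilon$ no deterministic teacher attains $\inf_{\lambda>0}\|w/\lambda-w^*\|\le\epsilon$ on all three.*

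## 6 Discussions and Extensions

**Conditions like Assumption 1 are needed.** With the hinge loss and one example, the score stays in the lattice $z^0+k\mathbb Z$. With the square loss, $z^0=0$ and $\frac12<k<1$, the score never returns to $(1-2k,\,2k-1)$. In both cases some targets are out of reach even for an omniscient teacher.

**Large pools and unseen inputs.** The teacher may use any sub-pool that spans the same space and satisfies the hypotheses. For a linear $\mathcal G$ on $\mathbb R^d$, Theorem 2 needs at most $d$ examples. The guarantees concern the parameter, so they extend to every input whose feature lies in that span.

**Both labels are needed.** If each example always carries its true label $y_i^*$, a logistic learner stays in the cone $w^0+\{\sum_i\alpha_iy_i^*\phi_i:\alpha_i\ge0\}$. This cone need not contain the target.

## 7 Conclusions and Open Problems

Exponential teaching requires neither knowledge of the learner's representation or loss, nor the ability to alter examples. The results concern exact constant-step updates, and we have not optimized the polynomial factors. Two questions remain.

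**The price of an unknown loss.** We do not know whether the exponent $4$ in Theorem 1 can be reduced to $2$.

**Other learners.** The proofs use the fact that lessons on one example move the parameter along a fixed line. Momentum, weight decay and trainable features break this property and are not covered.

# Appendix

## A Details of the Proofs

### A.1 Words and Projections

Every $k_i$ lies in $\mathcal K=[4\rho/\mu,\,1/(4L)]$. Since $\mu\le L$, we also have $16\rho\eta\le k_i\le\eta$. When a single example is considered, we drop its index. The following facts hold for every $k\in\mathcal K$.

**(F1)** The function $g_y$ is nonincreasing, with slope at most $-\mu$ on $[-1/L,1/L]$. We have $f_y(0)=yk$, and all difference quotients of $f_y$ lie in $[\frac34,1]$. In particular, $f_y$ is an increasing bijection and $|f_y(z)|\le|z|+k$.

**(F2)** If $|\tau|\le3k$ and $|z-\tau|\le4k$, then $|f_y(z)-f_y(\tau)|\le(1-\rho)|z-\tau|$. Indeed, at least a quarter of the segment from $\tau$ to $z$ lies in $[-4k,4k]\subset[-1/L,1/L]$, and $\mu k/4\ge\rho$.

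**(F3)** Homing takes at most $|z|/k+1$ lessons, because $g\ge1$ on $(-\infty,0]$. It ends in $[-k,k]$ by (F1). Its cost is thus $O(1+\|w\|/(\rho\eta))$ samples.

**(F4)** Lessons on $i$ change $w$ only along $\phi_i$. A sequence of them that ends with $|z_i|\le Ak_i$ therefore increases $\|w\|$ by at most $Ak_i/\|\phi_i\|\le A\eta$. Likewise, playing a $(t,\delta)$-word is the orthogonal projection onto $\{z_i=t\}$, plus an error of norm at most $\delta\eta$.

**Lemma 1 (search).** *Let $|t|\le3k$, and let $\nu=\frac k4(\frac34)^N$. Suppose that a test on words returns "low" or "high". It returns "low" only if $f_u(-k)\le t+\nu$, and "high" only if $f_u(k)\ge t-\nu$. Start with the empty word, and repeat $N$ times: test $u$, then prepend $+$ if it is low and $-$ if it is high. The result is a $(t,4(1-\rho)^N)$-word. Playing any intermediate word ends with $|z|\le7k$.*

*Proof.* We show by induction that $\tau=f_u^{-1}(t)$ and its whole trajectory under $u$ lie in $[-3k,3k]$. Suppose that the test says "low". The slopes of $f_u$ are at least $(3/4)^N$, so $\tau\ge-5k/4$. By (F1), $f_+(-3k)\le-5k/4$ and $f_+(3k)\ge3k$. Hence $f_+^{-1}(\tau)\in[-3k,3k]$. The other case is symmetric.

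Any $z$ with $|z|\le k$ is within $4k$ of $\tau$. Applying (F2) along the trajectory gives both claims. ∎

Playing $u$ and comparing the resulting score with $t$ is a valid test. In particular, exams yield a $(0,\delta)$-word with $O(\rho^{-1}\log\frac2\delta)$ plays, without any knowledge of $g$.

**Lemma 2 (sweeps).** *Suppose that the teacher has a $(\langle w^\circ,\phi_i\rangle,\delta)$-word for each $i$, with $\delta\le1$, and that $\|w\|,\|w^\circ\|\le A\eta$ with $A\ge1$. A sweep plays these $n$ words in order. After $\lceil2n^2\sigma^{-1}\log(2A/\delta)\rceil$ sweeps,*
$$\|w-w^\circ\|\le3n^3\sigma^{-1}\delta\eta .$$
*Between plays, $\|w\|\le3(A+n^3/\sigma)\eta$.*

*Proof.* First suppose that the projections are exact. Let $\bar\phi_i=\phi_i/\|\phi_i\|$ and $e_0=w-w^\circ$. Then $e_i=e_{i-1}-a_i\bar\phi_i$ with $a_i=\langle e_{i-1},\bar\phi_i\rangle$. It follows that $\|e_0\|^2-\|e_n\|^2=\sum_la_l^2$ and $|\langle e_0,\bar\phi_i\rangle|\le\sum_l|a_l|$. Therefore
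$$\sigma\|e_0\|^2\le\sum_i\langle e_0,\bar\phi_i\rangle^2\le n^2\sum_la_l^2,$$
and so $\|e_n\|\le(1-\frac\sigma{2n^2})\|e_0\|$. Projections are nonexpansive, so by (F4) the inexact plays add at most $n\delta\eta$ per sweep. Summing the geometric series proves both claims. ∎

### A.2 Known Loss: Proof of Theorem 2

Write $f^h_y(z)=z+hg_y(z)$ for the update with $h$ in place of $k$.

**Lemma 3 (probing the learning rate).** *Given $g$, $h\in\mathcal K$ and $N\ge1$, one can compute a word $u$ of length $N$ with the following properties. For all $k\in\mathcal K$ and $|z|\le k$, we have $|f_u(z)|\le1/L$ and*
$$\frac{f_u(z)}k\le4(1-\rho)^N-\mu(k-h)\quad\text{if }k\ge h,\qquad\frac{f_u(z)}k\ge\mu(h-k)-4(1-\rho)^N\quad\text{if }k\le h.$$

*Proof.* Put $\xi_N=0$. For $s=N-1,\dots,0$, let $y_s=+1$ if $\xi_{s+1}\ge1$ and $y_s=-1$ otherwise. Define $\xi_s$ by $f^h_{y_s}(h\xi_s)=h\xi_{s+1}$. By (F1), $\xi_s$ lies between $\xi_{s+1}-y_s$ and $\frac43(\xi_{s+1}-y_s)$. By induction, $\xi_{s+1}-y_s\in[0,2]$ and $\xi_s\in[0,3]$. Also $\xi_{N-1}\ge1$. Take $u=y_0\cdots y_{N-1}$.

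Let $z_s$ be the true trajectory from $z$, and put $d_s=z_s-k\xi_s$, so that $|d_0|\le4k$ and $d_N=f_u(z)$. We have
$$f_{y_s}(k\xi_s)-k\xi_{s+1}=k\big[g_{y_s}(k\xi_s)-g_{y_s}(h\xi_s)\big],$$
and both arguments on the right lie in $[0,1/L]$.

Let $k\ge h$. By (F1), this defect is nonpositive for all $s$, and at most $-k\mu(k-h)$ for $s=N-1$. If $d_s\le4k(1-\rho)^s$, monotonicity and (F2) show that $d_{s+1}$ is at most $4k(1-\rho)^{s+1}$ plus the defect. Induction gives the first inequality. The case $k\le h$ is symmetric.

Finally,
$$d_{s+1}=d_s+k\big[g_{y_s}(k\xi_s+d_s)-g_{y_s}(h\xi_s)\big]$$
is increasing in $d_s$. The bracket is nonpositive at $d_s=1/L$ and nonnegative at $d_s=-1/L$. Hence $d_s$ stays in $[-1/L,1/L]$. ∎

Now bisect $\mathcal K$. At each step, play the word for the midpoint $h$, and keep the upper half if the answer is negative and the lower half otherwise. For later use, allow the score to be perturbed by at most $\nu_0$ before its sign is reported. By Lemma 3, a comparison can be wrong only if
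$$\mu|k-h|\le4(1-\rho)^N+\nu_0/k .$$
So $k$ always stays within this tolerance of the current interval. After $m$ halvings, the midpoint $\hat k\in\mathcal K$ satisfies
$$|\hat k-k|\le\frac{k}{4\rho}\Big(2^{-m}+4(1-\rho)^N+\frac{\nu_0}{k}\Big),\tag{4}$$
where we used $1/(4L)\le1/\mu\le k/(4\rho)$.

**Lemma 4 (computing a word).** *Suppose that $g$ is known, $|t|\le Bk\,g(|t|)$ with $B\ge1$, and $\hat k\in\mathcal K$ satisfies $|\hat k-k|\le\delta k$ with $\delta\le\frac12$. Then one can compute a $(t,O(m^2\delta))$-word of length $m=O(B+\rho^{-1}\log\frac1\delta)$.*

*Proof.* We first construct a $(t,\delta)$-word for the model $f^{\hat k}$. If $|t|\le3\hat k$, simulate Lemma 1.

Otherwise assume by symmetry that $t>3\hat k$, and take successive preimages of $t$ under $f^{\hat k}_+$ until one is at most $3\hat k$. Each preimage is positive and is smaller than the previous point by at least $\hat kg(t)$. So at most $2B+1$ are needed. Apply Lemma 1 to the last preimage, and append one label $+$ for each preimage taken.

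Now compare the true trajectory from $z$ with the model trajectory $\hat z_s$ from $z\hat k/k$. They start within $\delta k$ of each other. By (F1), $|\hat z_s|\le(s+1)\hat k$, so $|g_y(\hat z_s)|\le s+2$. Since $f_y$ is nonexpansive, step $s$ increases their distance by at most $(s+2)\delta k$. ∎

*Proof of Theorem 2.* For each $i$, use (4) with $\nu_0=0$ to find $k_i$ to relative error $\delta$. This takes $O(\log\frac1{\rho\delta})$ plays of words of length $O(\rho^{-1}\log\frac1{\rho\delta})$. Each play ends with $|z_i|\le1/L\le k_i/(4\rho)$. By (F4), $\|w\|\le(D+n/\rho)\eta$ between plays.

Compute words for the scores $z_i^*$ by Lemma 4. Since $|z_i^*|\le Bk_i$,
$$\sigma\|w^*\|^2\le\sum_i(z_i^*)^2/\|\phi_i\|^2\le nB^2\eta^2 .\tag{5}$$
Lemma 2 now gives error $O(n^3\sigma^{-1}m^2\delta\eta)$. This is at most $\eta\epsilon$ when $\delta$ is $\epsilon^2$ divided by a suitable polynomial in the parameters.

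Up to polynomial factors in the parameters, there are $O(\log\frac1\epsilon)$ plays. Each has $O(\log\frac1\epsilon)$ lessons and, by (F3), $O(1)$ exams. ∎

### A.3 Unknown Loss: Proof of Theorem 1

Let $P$ denote a polynomial in $n,\rho^{-1},\sigma^{-1},\chi^{-1}$, which may change from line to line. The teacher works at a precision $\delta$, and we put $\Lambda=\log\frac1\delta$. An error is *negligible* if it is at most $P\Lambda^{O(1)}\delta$, where real scores and parameters are measured in units of $\eta$. A *$t$-word* is a $(t,\delta')$-word with $\delta'$ negligible.

Choose $\delta=\epsilon^2e^{-P_0}$ for a sufficiently large polynomial $P_0$. Then $\Lambda\le P\log\frac1\epsilon$. Moreover, each negligible error below is smaller than $\epsilon e^{-P}$, for each of the finitely many polynomials $P$ for which we need this.

**Step 0: resets.** Find a $(0,\delta)$-word for every example by Lemma 1. Appending $y$ gives a $(yk_i,\delta)$-word. Appending $++$ gives a $(b_i,\delta)$-word, where
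$$b_i=f_+(k_i)\in[\tfrac74k_i,\,2k_i].$$
A *reset* applies Lemma 2 with $w^\circ=0$, and makes $w$ negligible. Perform a first reset with $A=D+7n$.

An *experiment* is a reset followed by at most $P\Lambda$ plays. By (F4) and nonexpansiveness, its outcome differs negligibly from the *ideal* outcome of exact projections started at $w=0$.

Every play below ends with $|z_i|\le7k_i$, and at most $P\Lambda$ plays and single lessons occur between resets. So $A=P\Lambda$ suffices for all later resets. Every word has length at most $P\Lambda$. By (F3), **each later play costs at most $P\Lambda$ samples**.

**Step 1: finding a partner.** Fix $i$, and write $k=k_i$, $b=b_i$ and $\beta_j=C_{ij}^2$.

We first discard nearly parallel examples. For each $j\ne i$, reset and run $M=\lceil2/\chi\rceil$ rounds on $(i,j)$ with input $b$. By (2), the ideal score is $z_i=(1-\beta_j^M)b$. Give the lesson $(i,-)$, examine $i$, and accept $j$ if the answer is positive. This compares $z_i$ with $f_-^{-1}(0)\in[k,\frac43k]$.

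If $\beta_j\le1-\chi$, the ideal score is at least $(1-e^{-2})\frac74k>\frac32k$, so $j$ is accepted. If $j$ is accepted, then $1-\beta_j^M\ge\frac13$, so $1-\beta_j\ge\frac1{3M}\ge\frac\chi9$. Let $\beta^*$ be the largest $\beta_j$ among accepted examples. By Assumption 2, $\beta^*\ge\chi$.

Next, for an accepted $j$ and a word $u$, consider the following experiment. Run one round with input $x_0$, then one round in which $u$ is played on $i$, and examine $i$. If the play of $u$ produces the score $x$, then up to a negligible error the final score is
$$(1-\beta_j)(\beta_jx_0+x).\tag{6}$$
Take $x_0=k$. Call $u$ "high" if some accepted $j$ gives a positive answer, and "low" otherwise. Up to negligible errors, "high" implies $f_u(k)\ge-\beta^*k$, and "low" implies $f_u(-k)\le-\beta^*k$. Lemma 1 with $N=O(\rho^{-1}\log\frac1\chi)$ therefore yields a $(-\beta^*k,\chi/10)$-word. Our choice of $\delta$ meets the tolerance of that lemma.

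Repeat the experiments with this word and $x_0=b$. An example attaining $\beta^*$ gives a positive answer, since $\beta^*b+x\ge(\frac34-\frac1{10})\chi k$. Conversely, a positive answer for $j$ implies $2k\beta_j\ge\frac9{10}\chi k$, up to a negligible error. Choose any such $j$ as the partner, and write $\beta=\beta_j$. Then
$$\chi/3\le\beta\le1-\chi/9,\qquad\kappa:=\beta(1-\beta)\in[\chi/18,\,1/4].$$

Put $\theta=K_{ij}/k_i$, so that $|\theta|=\sqrt{\beta k_j/k_i}\ge\sqrt{\rho\chi}$. A reset, the lesson $(i,+)$ and an exam on $j$ reveal the sign of $\theta$.

**Step 2: the virtual learner.** Suppose that the teacher holds a $(T,\delta)$-word for $i$, where $|T|\le2k$. It need not know $T$. A *virtual lesson* with label $y$ proceeds as follows.

Reset, and run $M'=\lceil9\Lambda/\chi\rceil$ rounds with input $T$, one round with input $yk$, and one round with input $T$. By (2), the ideal outcome is
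$$z_j=0,\qquad z_i=(1-\kappa)T+\kappa yk-\beta^{M'+2}T,$$
and $\beta^{M'}\le\delta$. In the *actual* final state, define $T'=z_i-z_j/\theta$. Then
$$T'-\big[(1-\kappa)T+\kappa yk\big]\quad\text{is negligible.}\tag{7}$$

A lesson on $i$ changes $z_j$ by $\theta$ times the change in $z_i$. So as long as only $i$ is taught, the identity
$$z_j=\theta\,(z_i-T')$$
holds exactly. **An exam on $j$ now compares $z_i$ with $T'$.** Since $|T'|\le3k$, Lemma 1 yields a $(T',\delta)$-word. This completes the virtual lesson, at a cost of $P\Lambda$ plays.

The output word has the same precision $\delta$ as the input word. Hence the error bound in (7) is the same at every virtual lesson, and these errors accumulate only additively.

Let $F_y(\zeta)=(1-\kappa)\zeta+\kappa y$, which maps $[-1,1]$ into itself. Starting from $T=0$, perform the virtual lessons of any word $v$ of length at most $P\Lambda$. By induction $|T|\le2k$ throughout, and the result is a $kF_v(0)$-word. Playing it and examining $i$ gives the sign of $F_v(0)$, up to a negligible perturbation.

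The maps $F_y$ are the updates for the known function $g(\zeta)=1-\zeta$, with $L=\mu=1$, step $\kappa$, and $\chi/72$ in place of $\rho$. By (4), $O(\Lambda)$ probe words of length $P\Lambda$ determine $\kappa$ up to a negligible error. For any $|a|\le\frac12$, Lemma 4 with $B=18/\chi$ then gives a word $v$ of length at most $P\Lambda$ with $F_v(0)-a$ negligible. We have shown:

> After $P\Lambda^2$ virtual lessons of calibration, the teacher can produce an $ak_i$-word, for any $i$ and any chosen $|a|\le\frac12$, with $P\Lambda$ further virtual lessons.

**Step 3: the Gram matrix.** Take any ordered pair $i\ne j$, and put $\beta=C_{ij}^2$. Reset, set $z_j$ to $a'k_j$, set $z_i$ to $ak_i$, and examine $j$. Ideally, the first projection makes $z_i=a'K_{ij}$, and the second leaves
$$z_j=a'k_j(1-\beta)+aK_{ij}.$$

The vector $V=(k_j(1-\beta),\,K_{ij})$ has an angle $\vartheta_{ij}\in[-\frac\pi2,\frac\pi2]$. Its length is at least $\frac12\min_lk_l$, because $(1-\beta)^2+\beta\ge\frac34$. For $(a',a)=\frac12(-\sin\omega,\cos\omega)$, the ideal score is $\frac12\|V\|\sin(\vartheta_{ij}-\omega)$.

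Bisect over $\omega\in[-\frac\pi2,\frac\pi2]$. By induction, $\vartheta_{ij}$ stays negligibly close to the current interval. Indeed, this gives $|\vartheta_{ij}-\omega|\le2$ at the midpoint, so a comparison can be wrong only if $\vartheta_{ij}-\omega$ is negligible. After $O(\Lambda)$ steps, $\vartheta_{ij}$ is known up to a negligible error.

When $0<\beta<1$, the symmetry of $K$ gives
$$\tan\vartheta_{ij}=\sqrt{\frac{k_i}{k_j}}\;\frac{C_{ij}}{1-\beta},\qquad\frac{\tan\vartheta_{ij}}{\tan\vartheta_{ji}}=\frac{k_i}{k_j}.\tag{8}$$
On every edge of the graph in Assumption 2, both tangents have absolute value in $[\rho\chi,\,1/(\rho\chi)]$. Keep the pairs whose two estimated tangents have absolute value in $[\rho\chi/2,\,2/(\rho\chi)]$. The kept pairs include all these edges, so they form a connected graph. On each kept pair, (8) gives $k_i/k_j$ with negligible relative error. Multiplying along a spanning tree gives every
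$$r_i:=k_i/\max_lk_l=\|\phi_i\|^2$$
with negligible relative error.

For an arbitrary pair, divide the two coordinates of $V$ by $r_j$ and $\sqrt{r_ir_j}$, which lie in $[16\rho,1]$. This gives the direction of $(1-C_{ij}^2,\,C_{ij})$ up to a negligible error. The angle of $(1-c^2,c)$ has derivative
$$\frac{1+c^2}{1-c^2+c^4}\ge1\qquad\text{on }[-1,1].$$
So $C_{ij}$, and with it $\langle\phi_i,\phi_j\rangle=C_{ij}\sqrt{r_ir_j}$, is known up to a negligible error.

**Step 4: steering.** The numbers
$$a_i=\frac{\lambda z_i^*}{k_i}=\frac{z_i^*\min_lr_l}{4r_i}\in[-\tfrac14,\tfrac14]$$
are known up to negligible errors. Step 2 therefore gives a $\lambda z_i^*$-word for each $i$. As in (5), $\|\lambda w^*\|\le\eta\sqrt{n/\sigma}$. Lemma 2 makes $w-\lambda w^*$ negligible. Since $\lambda\ge4\rho\eta$, we obtain $\|w/\lambda-w^*\|\le\epsilon$.

**Sample count.** Step 0 has $P(\Lambda+\log D)$ plays, each costing $P(D+\Lambda)$ samples. The other steps have $P\Lambda^2$ virtual lessons and experiments in total, followed by one application of Lemma 2. Each of these takes $P\Lambda$ plays, and each play takes $P\Lambda$ samples. Their total is $P\Lambda^4$. ∎

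*Proof of Corollary 1.* Run Steps 0–3 with $\epsilon=\gamma^2/2$. These steps do not use the target.

The point $w^\circ$ of least norm in the convex hull of the vectors $y_i^*\phi_i$ satisfies $y_i^*\langle w^\circ,\phi_i\rangle\ge\|w^\circ\|^2\ge\gamma^2$. Using the estimated Gram matrix, solve the linear program that maximizes the smallest margin over this hull, and call the solution $w^*$. Its true margins are at least $\gamma^2$ minus a negligible error. Its scores lie in $[-1,1]$ and are known up to negligible errors, which is all that Step 4 requires. After Step 4, every margin of $w/\lambda$ is positive. ∎

*Proof of Corollary 2.* In phase $m$, run Algorithm 1 with $\rho=\sigma=\chi=1/(m+16)$, $D=2^m$ and $\epsilon=2^{-m}$. Abandon the phase if it finds no partner or no spanning tree.

The value of $D$ enters only through the number of sweeps in the first reset, and it does so logarithmically. So whatever the answers, phase $m$ has $\mathrm{poly}(n,m)$ homings and $\mathrm{poly}(n,m)$ other samples. Each homing and each other lesson increases $\|w\|$ by at most $\eta$. Hence $\|w\|\le\|w^0\|+\eta\,\mathrm{poly}(n,m)$ throughout the first $m$ phases, and by (F3) the homings also have polynomial cost. For all large $m$, the four guesses are valid bounds and Theorem 1 applies. ∎

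### A.4 Lower Bounds

**Lemma 5.** *There are absolute constants $c_1,\alpha>0$ with the following property. Let $F$ be a power series whose coefficients have absolute value at most $2$, with $|F(0)|\ge\frac12$. For $q$ uniform on $[\frac34,\frac78]$ and all $s>0$, we have $\Pr(|F(q)|\le s)\le c_1s^\alpha$.*

*Proof.* We have $|F|\le64$ on the disc of radius $\frac{31}{32}$. By Jensen's formula, $F$ has at most $M$ zeros $\zeta_l$ in the open disc of radius $\frac{15}{16}$, for an absolute constant $M\ge1$.

Divide $F$ by the Blaschke product of the smaller disc with these zeros. The quotient $F_0$ has no zeros there, and satisfies $|F_0|\le64$ and $|F_0(0)|\ge\frac12$. Harnack's inequality for $\log(64/|F_0|)$ gives $|F_0|\ge c_0>0$ on the disc of radius $\frac78$, with $c_0$ absolute.

Each Blaschke factor has modulus at least $|q-\zeta_l|/2$ at $q$. So if $|F(q)|\le s<c_0$, then $q$ is within $2(s/c_0)^{1/M}$ of one of the zeros. The lemma follows with $\alpha=1/M$. ∎

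*Proof of Theorem 3.* Draw the $k_i$ independently and uniformly. Some example receives at most $N_L/n$ lessons in expectation. Stop the teacher if it would give this example more than $4N_L/n$ lessons, simulate the other examples, and fix all other randomness favorably. This gives a deterministic teacher for one example, with at most $N=4N_L/n$ lessons and success probability at least $\frac14$. Separately, the same argument gives such a teacher with at most $4N_E/n$ exams.

For one example, put $q=1-k$. After the labels $y_1,\dots,y_t$, the score is
$$z_t(q)=(1-q)\sum_{l<t}y_{t-l}\,q^l .$$
Lemma 5 applies to $(z_t(q)-\frac12)/(1-q)$. So **any fixed word succeeds with probability at most $c_2\epsilon^\alpha$**, whatever its length.

*Exams.* The teacher with $4N_E/n$ exams produces at most $2^{4N_E/n}$ words. Thus $2^{4N_E/n}c_2\epsilon^\alpha\ge\frac14$, which proves the bound on $N_E$.

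*Lessons.* Call $q$ *typical* if $|\sum_{l<m}\pm q^l|\ge A^{-m}$ for every $m\ge1$ and every choice of signs. By Lemma 5, atypical values have probability at most $\sum_{m\ge1}2^mc_1A^{-\alpha m}$. This is at most $\frac18$ for a large absolute constant $A$.

Let $s=\epsilon^{\alpha/2}$, and cover $[\frac34,\frac78]$ by $\lceil1/s\rceil$ closed subintervals of length at most $s$. Fix one such cell. Call a time $t$, counted in lessons, *critical* if the polynomial $z_t$ for the word taught so far has a zero in the cell. Whether $t$ is critical is determined by the cell and the history.

At a noncritical time, an exam has the same answer throughout the cell. At a critical time, $|z_t|\le16s$ on the cell, because $|z_t'(q)|\le2/(1-q)\le16$. If $t<t'$ are critical times in the run of a typical $q$ in the cell, then
$$\tfrac18A^{-(t'-t)}\le\big|z_{t'}(q)-q^{t'-t}z_t(q)\big|\le32s .$$
For small $\epsilon$ this gives $t'-t\ge c_3\log\frac1\epsilon$. The run therefore has at most $r=1+N/(c_3\log\frac1\epsilon)$ critical times.

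Repeated exams at the same time give the same answer. So the typical values in one cell lead to at most $2^r$ final words. Consequently,
$$\tfrac14\le\tfrac18+\lceil1/s\rceil\,2^r\,c_2\,\epsilon^\alpha .$$
This forces $r=\Omega(\log\frac1\epsilon)$, and hence $N=\Omega(\log^2\frac1\epsilon)$. ∎

*Proof of Proposition 1.* (a) Replace $(w^0,g,\eta)$ by $(aw^0,\,g(\cdot/a),\,a\eta)$ in (1). The trajectory is multiplied by $a$, while $L$ and $\mu$ are divided by $a$.

(b) Take two orthonormal features, $w^0=0$ and $f_y(z)=(7z+y)/8$. Consider the odd functions
$$H_0(z)=z,\qquad H_1(z)=z(1+a\sin\log|z|),\qquad H_2(z)=z(1+a\cos\log|z|),$$
with $a=10^{-3}$ and $H_l(0)=0$. Their slopes lie in $[0.99,1.01]$, so the slopes of $H_l\circ f_y\circ H_l^{-1}$ lie in $[0.85,0.9]$. These maps are the updates of the learner with
$$\eta=H_l(\tfrac18),\qquad g(z)=\big(H_l\circ f_+\circ H_l^{-1}(z)-z\big)/\eta,$$
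which satisfies Assumption 1. Under the same lessons, learner $l$ has scores $H_l(z_1)$ and $H_l(z_2)$, where $z_1,z_2$ are the scores of learner $0$. All three learners thus give the same answers and receive the same lessons.

Let the target scores be $(1,e^{-\pi})$. Success on learner $0$ forces $z_1/z_2=e^\pi(1+O(\epsilon))$. With $\omega=\log|z_2|$, the score ratios of the other two learners are then
$$e^\pi\,\frac{1-a\sin\omega}{1+a\sin\omega}\,(1+O(\epsilon))\qquad\text{and}\qquad e^\pi\,\frac{1-a\cos\omega}{1+a\cos\omega}\,(1+O(\epsilon)).$$
Since $\max(|\sin\omega|,|\cos\omega|)\ge1/\sqrt2$, one of these is bounded away from $e^\pi$ when $\epsilon$ is small. ∎
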